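# Sharp rounding error bounds for the sign function solution of low-rank Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of the factored sign function Newton iteration, under the best possible scaling, for $AX+XA^T+LL^T=0$ with $A$ Hurwitz. Let $u$ be the unit roundoff, $\kappa$ the condition number of the Lyapunov operator, and $\Gamma\le\kappa^{1/2}$ the best bound on $\|e^{tA}\|$ given by a quadratic Lyapunov function. Here we suppress factors polynomial in the dimension and the number of steps. If the inversions are mixed backward–forward stable and $u\kappa\Gamma$ is small, a randomized scaling attains, with high probability and in logarithmically many steps, a relative error of order $u\kappa\Gamma\le u\kappa^{3/2}$. No scaling does better in the worst case: for explicit matrices and every convergent scaling, relative perturbations of size $u$ in the entries of one iterate can cause an error of this order. In this error model, mixed-precision iterative refinement with inversions at precision $u$ and factor updates at precision $u^2$ has the worst-case range $\kappa\approx u^{-2/3}$. We also prove that an inverse-free form of the iteration, followed by one mixed stable inversion, is forward stable and restores the range $\kappa\approx u^{-1}$.

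**Novelty statement.** We bound the error of the sign function Lyapunov solver by a computable growth factor, construct a scaling that controls this factor, and prove a matching lower bound for all scalings. The bounds are not first-order approximations and do not require diagonalizability.

## 1 Introduction

This paper concerns the accuracy of the sign function method for the Lyapunov equation

$$AX+XA^T+W=0,\qquad W=LL^T, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz and $L\in\mathbb R^{n\times m}$. The method is due to Roberts [20]. Its factored form [8, 16], a standard tool in model reduction, starts from $A_0=A$ and $Z_0=L$ and computes

$$A_{k+1}=\tfrac12\bigl(\mu_kA_k+\mu_k^{-1}A_k^{-1}\bigr),\qquad Z_{k+1}=\tfrac1{\sqrt2}\bigl[\mu_k^{1/2}Z_k,\ \ \mu_k^{-1/2}A_k^{-1}Z_k\bigr], \tag{1.2}$$

with scaling parameters $\mu_k>0$. The identity $A_kX+XA_k^T+Z_kZ_k^T=0$ holds for every $k$, so $Z_kZ_k^T/2\to X$ whenever $A_k\to-I$. Several scalings are in use [15, sect. 5.5].

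Benner et al. [6] ran (1.2) in low precision within iterative refinement (IR). Benner and Liu [7] gave a rounding error analysis of such schemes. It yields convergence for condition numbers up to about $1/u$, where $u$ is the unit roundoff of the inner solver, on the assumption that this solver leaves a relative residual of order $u$. Their experiments use (1.2). They largely confirm the predicted range, but they also show signs of instability. This leaves the question of how accurate (1.2) is, and whether a suitable scaling makes it stable.

Byers, He, and Mehrmann [9] and Bai and Demmel [1] studied how ill-conditioned Newton iterates affect computed invariant subspaces, and Baur and Benner [4] studied (1.2) in hierarchical matrix arithmetic. Banks et al. [3] proved that polylogarithmically many bits suffice for the unscaled sign iteration. Colbrook [12] reduced this to logarithmically many. His amplification bound, for diagonalizable matrices of unit norm, is of order $\kappa_V^2a^{-6}$, where $\kappa_V$ is the eigenvector condition number and $a$ is the distance of the spectrum from the imaginary axis. These two works allow eigenvalues in both half-planes and assume less about the inversion than we do. For the polar decomposition, the scaled Newton iteration is backward stable if the inversions are mixed stable [10, 19]. We know of no result that decides the corresponding question for (1.1).

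Our answer involves two quantities. Write $\mathcal L_B(Y)=BY+YB^T$, and for Hurwitz $B$ let $H_B$ solve $B^TH_B+H_BB=-I$. Set

$$\kappa=2\|A\|\,\|H_A\|,\qquad \Gamma=\min\{\kappa_2(P)^{1/2}: P\succ0,\ A^TP+PA\preceq0\}.$$

The number $\kappa$ is the usual condition measure for (1.1) [13]. It is within a factor $\sqrt{2n}$ of the Frobenius condition number used in [7]. The number $\Gamma$ bounds $\sup_{t\ge0}\|e^{tA}\|$, and it equals $1$ if $A+A^T\preceq0$. Testing the equation for $H_A$ with an eigenvector of $H_A$ gives $H_A\succeq I/(2\|A\|)$, so

$$1\le\Gamma^2\le\kappa_2(H_A)\le\kappa. \tag{1.3}$$

We call a solver *forward stable* if its relative error is at most $u\kappa$ times a polynomial in $n$ and the number of steps. Up to such polynomial factors, we prove the following. The upper bounds assume mixed stable inversion and apply once they are sufficiently small.

1. For any scaling, the error of (1.2) is at most $u\kappa$ times a growth factor, plus the final value of $\|A_k+I\|$ (Theorem 2.1).
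2. A randomized scaling gives the error $u\kappa\Gamma\le u\kappa^{3/2}$ with high probability (Theorem 3.1).
3. On explicit matrices, an error of order $u\kappa\Gamma$ is possible for every convergent scaling, so no scaling makes (1.2) forward stable (Theorem 3.2). Rounding one iterate to nearest, with all other operations exact, can destroy all accuracy when $\kappa$ is about $u^{-2/3}$ (Corollary 3.3).
4. Representing the iterates by matrix pencils gives a forward stable solver for every Hurwitz matrix (Theorem 4.1).

Section 2 contains the rounding error analysis, and Section 3 treats the scaling. Section 4 analyzes the inverse-free solver and derives the consequences for IR. Section 5 concludes.

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and trace norms, and $\kappa_2(B)=\|B\|\|B^{-1}\|$. The symbol $\preceq$ denotes the semidefinite order. Overflow and underflow are disregarded.

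## 2 Rounding error analysis of the sign function iteration

### 2.1 Assumptions and notation

In this section and in Section 3.1, $(A_k,Z_k)$, $0\le k\le N$, denote perturbed iterates. We write $(A_{k+1}^\circ,Z_{k+1}^\circ)$ for the result of one exact step (1.2) from $(A_k,Z_k)$. We also set $A_0^\circ=A$, $Z_0^\circ=Z_0=L$, and

$$\nu_0=\|A\|,\qquad \nu_{k+1}=\tfrac12\bigl(\mu_k\|A_k\|+\mu_k^{-1}\|A_k^{-1}\|\bigr).$$

The computed solution is $\widehat X=Z_NZ_N^T/2$. We make two assumptions, with $0\le\varepsilon_z\le\varepsilon$.

**(A1)** $A_k=A_k^\circ+E_k$, where $\|E_k\|\le\varepsilon\nu_k$.

**(A2)** For $k\ge1$, $Z_kZ_k^T=(Z_k^\circ+F_k)(Z_k^\circ+F_k)^T-D_k$, where $D_k\succeq0$ and

$$\|F_k\|_F^2\le\tfrac12\varepsilon_z^2\bigl(\mu_{k-1}+\mu_{k-1}^{-1}\|A_{k-1}^{-1}\|^2\bigr)\|Z_{k-1}\|_F^2,\qquad \operatorname{tr}D_k\le\varepsilon_z\|Z_k^\circ+F_k\|_F^2.$$

An inversion is *mixed stable* if the computed inverse of $B$ equals $(B+\Delta)^{-1}+\Delta'$, where $\|\Delta\|/\|B\|$ and $\|\Delta'\|/\|(B+\Delta)^{-1}\|$ are at most $u$ times a polynomial in $n$. This is the assumption of [10, 19], and inversion by bidiagonal reduction satisfies it [10].

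For such an inversion, let $A_k$ be the stored iterate plus its backward error $\Delta$, and let $A_N$ be the last stored iterate. The standard bounds for sums, products, and Householder QR [14, chs. 3, 19] then give (A1) and (A2). Up to polynomials in the dimensions, $\varepsilon$ and $\varepsilon_z$ are the unit roundoffs used for the coefficients and for the factors. Rounding of $\mu_k$ is absorbed in $E_{k+1}$ and $F_{k+1}$. The term $D_k$ covers the rank truncation of [7], whose tolerance is the square root of the unit roundoff.

We compare the iterates with the scalar iteration started at $\|A\|$:

$$\alpha_0=\|A\|,\qquad \alpha_{k+1}=\tfrac12\bigl(\mu_k\alpha_k+(\mu_k\alpha_k)^{-1}\bigr).$$

The *growth factors* are $\rho_k=\nu_k/\alpha_k$. They can be monitored during the computation. Put

$$\eta_k=\varepsilon\kappa\rho_k,\qquad \eta=\sum_{k=0}^N\eta_k,\qquad \eta_z=\varepsilon_z\kappa\sum_{k=0}^N\rho_k,\qquad \tau=\|A_N+I\|.$$

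For Hurwitz $B$ we have $-\mathcal L_B^{-1}(UV^T)=\int_0^\infty e^{tB}U(e^{tB}V)^T\,dt$. The Cauchy–Schwarz inequality and the singular value decomposition therefore give

$$\|\mathcal L_B^{-1}(UV^T)\|_*\le\|H_B^{1/2}U\|_F\|H_B^{1/2}V\|_F,\qquad \|\mathcal L_B^{-1}(R)\|_*\le\|H_B\|\|R\|_*. \tag{2.1}$$

The first bound is an equality if $U=V$.

### 2.2 A growth factor bound

We assume in this subsection that $\eta\le1/200$ and $\tau\le1$.

**A common Lyapunov function.** Let $P$ attain the minimum defining $\Gamma$, with $\|P\|=1$. Define

$$H=2\|A\|\bigl(H_A+\|H_A\|P\bigr),\qquad Q(B)=-(B^TH+HB).$$

Then

$$\|H\|\le2\kappa,\qquad \kappa_2(H)\le2\Gamma^2,\qquad Q(A)\succeq2\alpha_0I. \tag{2.2}$$

The matrices with a common Lyapunov function form a convex cone that is closed under inversion [11]. We need a quantitative form of this fact. Say that a pair $(B,\alpha)$, with $\alpha>0$, has *margin* $c>0$ if

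$$Q(B)\succeq c\,(\alpha I+\alpha^{-1}B^TB).$$

By (2.2), the pair $(A,\alpha_0)$ has margin $1$. Three operations preserve the margin:

- scaling, $(B,\alpha)\mapsto(\mu B,\mu\alpha)$;
- inversion, $(B,\alpha)\mapsto(B^{-1},\alpha^{-1})$, because $Q(B^{-1})=B^{-T}Q(B)B^{-1}$;
- averaging two pairs, because $Q$ is linear and $(y,\alpha)\mapsto\|y\|^2/\alpha$ is convex.

An exact Newton step therefore loses no margin, whatever the value of $\mu_k$.

Now let $\|E\|\le e\alpha$ and $6\kappa e<c\le1$. Then $\|Q(E)\|\le4\kappa e\alpha$, and the triangle inequality gives

$$\alpha^2\|x\|^2+\|(B+E)x\|^2\le(1+e)^2\bigl(\alpha^2\|x\|^2+\|Bx\|^2\bigr).$$

Hence $(B+E,\alpha)$ has margin $(c-4\kappa e)/(1+e)^2\ge c-6\kappa e$. The error $E_k$ thus costs at most $6\eta_k$ of the margin, and by induction

$$Q(B)\succeq\tfrac45(\alpha_kI+\alpha_k^{-1}B^TB)\qquad\text{for }B=A_k^\circ\text{ and }B=A_k. \tag{2.3}$$

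In particular, $A_k$ is Hurwitz and $H_{A_k}\preceq5H/(4\alpha_k)$. Combining (2.3) with $x^TQ(B)x\le4\kappa\|x\|\|Bx\|$, we obtain

$$h_k:=\|H_{A_k}\|\le3\kappa/\alpha_k,\qquad \|A_k^{-1}\|\le5\kappa/\alpha_k,\qquad \|A_k\|\le5\kappa\alpha_k. \tag{2.4}$$

At index $k$, the bounds (2.3) and (2.4) use only $\eta_0+\dots+\eta_k\le1/200$. We rely on this in later inductions.

**The error of one step.** Let $X_k\succeq0$ solve $\mathcal L_{A_k}(X_k)+Z_kZ_k^T=0$, and put $X_{-1}=X$. An exact step preserves the solution, so $\mathcal L_{A_k^\circ}(X_{k-1})+Z_k^\circ Z_k^{\circ T}=0$. Subtraction gives

$$X_k-X_{k-1}=-\mathcal L_{A_k}^{-1}\mathcal L_{E_k}(X_{k-1})-\Xi_k,\qquad \Xi_k=\mathcal L_{A_k}^{-1}\bigl(Z_kZ_k^T-Z_k^\circ Z_k^{\circ T}\bigr). \tag{2.5}$$

By (2.1) and (2.4), every matrix $Y$ satisfies

$$\|\mathcal L_{A_k}^{-1}\mathcal L_{E_k}(Y)\|_*\le6\eta_k\|Y\|_*. \tag{2.6}$$

We have $\Xi_0=0$. For $k\ge1$, put $x=\operatorname{tr}X_{k-1}$ and $s_k=\varepsilon_z\kappa(\rho_{k-1}+\rho_k)\le1/200$. Taking traces in the two equations satisfied by $X_{k-1}$ gives

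$$\|Z_{k-1}\|_F^2\le2\|A_{k-1}\|x,\qquad \|Z_k^\circ\|_F^2\le2\nu_kx.$$

Since $\|A_{k-1}\|\le(1+\varepsilon)\nu_{k-1}$, the bound (2.4) gives $\kappa_2(A_{k-1})\le6\kappa\rho_{k-1}$. It follows from (A2) that

$$h_k\|F_k\|_F^2\le2h_k\varepsilon_z^2\kappa_2(A_{k-1})\nu_kx\le36\varepsilon_z^2\kappa^2\rho_{k-1}\rho_kx\le9s_k^2x.$$

The equality case of (2.1), together with (2.6), gives

$$\|H_{A_k}^{1/2}Z_k^\circ\|_F^2=\|X_{k-1}-\mathcal L_{A_k}^{-1}\mathcal L_{E_k}(X_{k-1})\|_*\le1.03\,x.$$

We now apply (2.1) to each term of $Z_k^\circ F_k^T+F_kZ_k^{\circ T}+F_kF_k^T-D_k$ and obtain

$$\|\Xi_k\|_*\le\bigl(6\sqrt{1.03}\,s_k+9s_k^2+2\varepsilon_z(6\kappa\rho_k+9s_k^2)\bigr)x\le19s_kx. \tag{2.7}$$

**Accumulation.** Since $\sum_ks_k\le2\eta_z$, the relations (2.5)–(2.7) imply

$$\operatorname{tr}X_k\le e^{44\eta}\operatorname{tr}X\le1.25\operatorname{tr}X.$$

IR also requires indefinite constant terms $W=L^+L^{+T}-L^-L^{-T}$. As in [7], we iterate both factors with the same sequence $A_k$. Write

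$$X=X^+-X^-,\qquad \widehat X=\widehat X^+-\widehat X^-,\qquad Y_k=X_k^+-X_k^-,\qquad \sigma=\operatorname{tr}X^++\operatorname{tr}X^-.$$

The first term on the right of (2.5) is linear in $X_{k-1}$. With $s_0=0$, it follows that

$$\|Y_k-X\|_*\le(1+6\eta_k)\|Y_{k-1}-X\|_*+6\eta_k\|X\|_*+24s_k\sigma.$$

Therefore $\|Y_N-X\|_*\le7\eta\|X\|_*+50\eta_z\sigma$. Finally, $\widehat X-Y_N=-\frac12\mathcal L_{A_N+I}(Y_N)$, so

$$\|\widehat X-X\|_*\le\tau\|X\|_*+2\|Y_N-X\|_*.$$

We have proved the following result.

**Theorem 2.1.** *Let $A$ be Hurwitz, and let (A1) and (A2) hold with arbitrary positive scaling parameters. If $\eta\le1/200$ and $\tau\le1$, then all $A_k$ are Hurwitz and*

$$\|\widehat X-X\|_*\le(14\eta+\tau)\|X\|_*+100\eta_z(\operatorname{tr}X^++\operatorname{tr}X^-). \tag{2.8}$$

*In particular, for $W=LL^T$,*

$$\|\widehat X-X\|_*\le\Bigl(114\,\varepsilon\kappa\sum_{k=0}^N\rho_k+\tau\Bigr)\|X\|_*.$$

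The bounds (2.4) imply $\rho_{k+1}\le5\kappa$. By induction, every scaling therefore satisfies $\eta\le5(N+1)\varepsilon\kappa^2$, provided that this number is at most $1/200$.

## 3 The choice of scaling

### 3.1 A randomized scaling

We perturb the polar decomposition scaling of Byers and Xu [10] at random. As with the random grid in [3], the purpose is to avoid points where the resolvent is large.

Let $K\ge\max(\kappa,4)$ be given, and multiply (1.1) by a positive constant so that $\|A\|=K$. This changes none of $X$, $\kappa$, and $\Gamma$. Put

$$N_1=\lceil\log_2\log_2K\rceil+1,\qquad N_2=N_1+3\lceil\log_2(2K)\rceil,\qquad N=N_2+2+\lceil\log_2\log_2(1/\varepsilon)\rceil.$$

The scaling is

$$\mu_k^{-1}\ \text{uniform on}\ \bigl[\tfrac45\sqrt{\alpha_k},\sqrt{\alpha_k}\bigr]\quad(k<N_2),\qquad \mu_k=1\quad(k\ge N_2). \tag{3.1}$$

Each $\mu_k$ is drawn with fresh randomness after $A_k$ has been inverted. For a failure probability $0<p<1$, define

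$$\Lambda=200\,nN\Gamma/p,\qquad \bar\eta=\varepsilon\kappa N^2\Lambda,$$

and assume $\bar\eta\le10^{-3}$. We use the norm $\|x\|_H=(x^THx)^{1/2}$. By (2.2), the induced matrix norm is within a factor $\sqrt2\,\Gamma$ of the spectral norm.

**Size of the inverses.** For all $k$ we have $\alpha_k\ge1$ and $\mu_k^2\alpha_k\ge1$. Hence

$$\rho_{k+1}\le\frac{\|A_k\|}{\alpha_k}+\frac{\|A_k^{-1}\|}{\mu_k^2\alpha_k}\le(1+\varepsilon)\rho_k+\|A_k^{-1}\|.$$

Suppose that, for some $k<N$,

$$\|A_j^{-1}\|\le\Lambda\qquad\text{for all }j\le k. \tag{3.2}$$

Since $\rho_0=1$, $N\ge13$, and $(1+\varepsilon)^N\le1.01$, summation gives $\eta_0+\dots+\eta_{k+1}\le\bar\eta$. Thus (2.3) and (2.4) hold up to index $k+1$. Condition (3.2) holds for $k=0$ by (2.4), and we now propagate it.

We need a weak-type estimate, which is a matrix analogue of the lemma of Boole and Loomis [17]. Let $B$ be Hurwitz with $B+B^T\preceq0$, and let $s>0$. If $\|(B-i\omega I)^{-1}\|>1/s$, then $\|(B-(s+i\omega)I)^{-1}\|>1/(2s)$. By Plancherel's theorem,

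$$\int_{\mathbb R}\|(B-(s+i\omega)I)^{-1}\|_F^2\,d\omega=2\pi\int_0^\infty e^{-2st}\|e^{tB}\|_F^2\,dt\le\frac{\pi n}{s}.$$

The set of such real $\omega$ therefore has measure at most $4\pi ns$.

Let $k<N_2$. We apply this estimate to $B=H^{1/2}A_kH^{-1/2}$, which is admissible by (2.3), and to $\omega=1/\mu_k$. Conditionally on the earlier steps, with probability at least $1-p/N$,

$$\|(A_k\pm i\omega I)^{-1}\|_H\le\frac{20\pi nN}{p\sqrt{\alpha_k}}.$$

The two signs give the same norm because $A_k$ is real. The partial fraction expansion

$$(A_{k+1}^\circ)^{-1}=\omega\bigl((A_k-i\omega I)^{-1}+(A_k+i\omega I)^{-1}\bigr)$$

then gives $\|(A_{k+1}^\circ)^{-1}\|\le178\,nN\Gamma/p$. Moreover,

$$A_{k+1}^{-1}=(I-A_{k+1}^{-1}E_{k+1})(A_{k+1}^\circ)^{-1},$$

and $\|A_{k+1}^{-1}E_{k+1}\|\le5\bar\eta$ by (2.4). Hence $\|A_{k+1}^{-1}\|\le\Lambda$.

A union bound shows that (3.2) holds for $k=N_2$ with probability at least $1-p$. We work on this event from now on.

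**Convergence.** For $k<N_2$, let $\bar\alpha=\max(\alpha_k,16/15)$. Then

$$\alpha_{k+1}\le\tfrac58\bar\alpha^{1/2}+\tfrac25\bar\alpha^{-1/2}\le\bar\alpha^{1/2}.$$

Unscaled steps do not increase $\alpha_k$. For $k\ge N_1$ we therefore have $\alpha_k\le\sqrt2$ and $\mu_k\in[4/5,5/4]$. Define

$$\theta(B)=\min_{x\ne0}\frac{x^TQ(B)x}{\|x\|_H^2+\|Bx\|_H^2}\le1,\qquad \theta_k=\theta(A_k).$$

By (2.2) and (2.3), $\theta_{N_1}\ge1/(4\kappa)$.

If $\theta(B)>0$, the Cayley transform $C=(B+I)(B-I)^{-1}$ satisfies

$$\|C\|_H^2=\frac{1-\theta(B)}{1+\theta(B)}.$$

An exact unscaled step squares $C$, so it replaces $\theta$ by at least $\phi(\theta)=2\theta/(1+\theta^2)$. Scaling satisfies $\theta(\mu B)\ge\min(\mu,\mu^{-1})\theta(B)$.

Let $k\ge N_1$ satisfy (3.2). By (1.3), (2.2), and (2.3),

$$Q(A_{k+1})\succeq(1-5\bar\eta)Q(A_{k+1}^\circ),\qquad \|E_{k+1}\|_H\le2\bar\eta/\Gamma.$$

The error $E_{k+1}$ therefore multiplies $\theta$ by at least $(1-5\bar\eta)/(1+2\bar\eta)^2\ge0.99$. Thus

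$$\theta_{k+1}\ge0.99\,\phi\bigl(\min(\mu_k,\mu_k^{-1})\,\theta_k\bigr)\ge1.3\min(\theta_k,\tfrac12). \tag{3.3}$$

Since $1.3^3>2$, we obtain $\theta_{N_2}\ge1/2$. The inequality $\theta_k\ge1/2$ implies $\|A_k^{-1}\|_H\le4$, and hence $\|A_k^{-1}\|\le\Lambda$. By induction, (3.2) and (3.3) hold for all remaining steps, and $\eta\le\bar\eta$.

The first inequality in (3.3), now with $\mu_k=1$, gives $\theta_k\ge0.96$ for $k\ge N_2+2$. The Cayley transform $C$ of $A_k$ then has $\|C\|_H\le1/7$. From $A_k+I=C(A_k+I)-2C$ we get $d_k:=\|A_k+I\|_H\le1/3$. The identity $A_{k+1}^\circ+I=\frac12A_k^{-1}(A_k+I)^2$ now yields

$$d_{k+1}\le\tfrac34d_k^2+2\bar\eta/\Gamma\le\max(d_k^2,\ 8\bar\eta/\Gamma).$$

Consequently $d_N\le\max(\varepsilon,8\bar\eta/\Gamma)=8\bar\eta/\Gamma$, and $\tau\le12\bar\eta$. With Theorem 2.1, this proves the following a priori bound.

**Theorem 3.1.** *Let $A$ be Hurwitz, and use the scaling (3.1) under (A1) and (A2). Suppose that*

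$$\bar\eta=200\,nN^3p^{-1}\,\varepsilon\kappa\Gamma\le10^{-3}.$$

*Then, with probability at least $1-p$, we have $\eta\le\bar\eta$ and $\tau\le12\bar\eta$ after the $N=O(\log K+\log\log(1/\varepsilon))$ prescribed steps. On this event, for every $W=LL^T$,*

$$\|\widehat X-X\|_*\le126\,\bar\eta\,\|X\|_*.$$

With high probability, the method is thus forward stable when $A+A^T\preceq0$. For a general Hurwitz matrix, (1.3) gives an error of order $u\kappa^{3/2}$.

### 3.2 A lower bound for all scalings

We combine a lightly damped oscillator with a Jordan block. Any scaling that makes progress on the oscillator must first make the Jordan block large, and rounding then erases the damping. In this subsection, $A_j$ and $Z_j$ denote the exact iterates.

**The test matrices.** Let $\ell\ge3$, $\xi\ge2$, $M=\xi^{\ell-1}$, and $n=\ell+2$. Assume that

$$M\ge400\ell^2,\qquad 0<\delta\le1/(4M^2). \tag{3.4}$$

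Let $\Sigma$ be the $\ell\times\ell$ upper shift matrix, and let $\mathcal I=\{1,2,3,n\}$. Let $U$ be the orthogonal matrix that agrees with the identity outside $\mathcal I\times\mathcal I$ and has

$$U(\mathcal I,\mathcal I)=\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}\otimes\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Define

$$\Omega=\begin{bmatrix}-\delta&1\\-1&-\delta\end{bmatrix},\quad J=-I+\xi\Sigma,\quad A=U\operatorname{blkdiag}(\Omega,J)U^T,\quad L=U(:,1{:}2). \tag{3.5}$$

Then $X=LL^T/(2\delta)$. The nonzero entries of $LL^T$ equal $1/2$ and lie in $\mathcal I\times\mathcal I$.

The $L^2(0,\infty)$ norm of $e^{-t}t^j/j!$ is at most $1/\sqrt2$. Expanding $e^{tJ}$ therefore gives $\|H_J\|\le2M^2\le1/(2\delta)=\|H_\Omega\|$. Similarity by $\operatorname{diag}(1,\xi,\dots,\xi^{\ell-1})$ takes $J$ to $-I+\Sigma$, whose symmetric part is negative definite. Hence

$$\xi/\delta\le\kappa\le2\xi/\delta,\qquad \Gamma\le M. \tag{3.6}$$

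**An unavoidable iterate.** Fix any positive sequence $(\mu_j)$ for which $A_j\to-I$. Each $A_j$ is a positive multiple of $g_j(A)$, where

$$g_0(z)=z,\qquad g_{j+1}=g_j+c_j/g_j$$

for certain $c_j>0$. The functions $f_j(x)=-ig_j(ix)$ satisfy $f_{j+1}=f_j-c_j/f_j$. By induction, they are odd real rational functions that map the upper half-plane into itself. At infinity, $f_j(x)=x-C_j/x+O(x^{-3})$, where $C_j=c_0+\dots+c_{j-1}$. It follows that

$$f_j(x)=x-\sum_l\frac{v_l}{x-\omega_l},\qquad \omega_l\in\mathbb R,\quad v_l>0,\quad \sum_lv_l=C_j.$$

In particular, $f_j$ increases between its poles.

Put $a=1/(2\ell)$, and let $k\le\infty$ be the first index with $f_k(a)\le0$. If $f_j$ has no pole in $[a,\infty)$ and $f_j(a)>0$, then $f_j$ is positive on this interval, so $f_{j+1}$ has no pole there either. For every finite $j\le k$ we can therefore write $A_j=s\,g(A)$ with $s>0$ and

$$g(z)=(1-\lambda)z+\lambda\sum_l\frac{w_l}{z-i\omega_l},\qquad \lambda=\frac{C_j}{1+C_j},$$

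where $w_l>0$, $\sum_lw_l=1$, and $|\omega_l|<a$.

Let $z_0=-\delta+i$. Since $1/2\le|z_0-i\omega_l|^2\le2$, we have

$$d:=-\operatorname{Re}g(z_0)\in[\delta/2,\,2\delta],\qquad -g(-1)\in[1/2,1],\qquad |g(z_0)|\le\sqrt2. \tag{3.7}$$

Thus $A_j$ has two eigenvalues whose real parts have ratio at most $4\delta$. This cannot hold for all $j$, so $k$ is finite.

We have $f_{j+1}(a)^2\ge f_j(a)^2-2c_j$ for $j<k$, and $f_{k-1}(a)^2\le c_{k-1}$. Summation gives $C_k\ge a^2/2$. From now on, $s$, $g$, $\lambda$, and $d$ refer to the index $k$, so that $\lambda\ge1/(9\ell^2)$.

Since $|(1+i\omega_l)^{-\ell}-1|\le\ell a=1/2$, the corner entry of $g(J)$ satisfies

$$|g(J)_{1\ell}|=\lambda M\Bigl|\sum_lw_l(1+i\omega_l)^{-\ell}\Bigr|\ge\frac{M}{18\ell^2}.$$

One quarter of this entry appears, with a sign, in each entry of $g(A)(\mathcal I,\mathcal I)$. By (3.7), the rest of that submatrix has norm at most $\sqrt2$. Using (3.4), we obtain

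$$|(A_k)_{qr}|\ge sb\quad\text{for all }q,r\in\mathcal I,\qquad b:=\frac{M}{100\ell^2}. \tag{3.8}$$

**Perturbing this iterate.** Put $\psi=ub/\delta$. By (3.7) and (3.8), the matrix

$$E=\psi sd\,LL^T \tag{3.9}$$

satisfies $|E|\le u|A_k|$ entrywise. Adding it to $A_k$ changes the damping of the oscillator from $sd$ to $(1-\psi)sd$. If $\psi<1$, the solution changes from $X$ to $X/(1-\psi)$. If $\psi\ge1$, then $A_k+E$ is not Hurwitz.

**Rounding this iterate.** Now let $\widehat A$ be $A_k$ rounded to nearest in binary floating-point arithmetic with unit roundoff $u$. Assume that

$$\psi\ge36,\qquad 400u^2M^3\le\delta. \tag{3.10}$$

Suppose, for a contradiction, that a symmetric solution $\widehat X$ of $\mathcal L_{\widehat A}(\widehat X)+Z_kZ_k^T=0$ satisfies $\|\widehat X-X\|\le\|X\|/2$. Write

$$B=\operatorname{blkdiag}(g(\Omega),g(J)),\qquad U^T\widehat AU=s(B+\Delta),\qquad Y=2\delta\,U^T\widehat XU.$$

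Since $Z_kZ_k^T=(sd/\delta)LL^T$, we have

$$\mathcal L_{B+\Delta}(Y)+2d\operatorname{blkdiag}(I_2,0)=0,\qquad \|Y-\operatorname{blkdiag}(I_2,0)\|\le\tfrac12. \tag{3.11}$$

The Taylor coefficients of $g$ at $-1$ have modulus at most $1$. Hence $\|B\|_F^2\le4+16M^2/9$ and $\|\Delta\|_F\le2uM$.

Let $\beta$ be an eigenvalue of the normal matrix $g(\Omega)$. The function $\varphi=1/(g+\beta)$ has negative real part on the disk $|z+1|<1$, and $|\varphi(-1)|\le2$. By Carathéodory's inequality, its higher Taylor coefficients at $-1$ have modulus at most $2|\operatorname{Re}\varphi(-1)|\le4$. Therefore $\|(g(J)+\beta I)^{-1}\|\le8M$. The $(2,1)$ block of (3.11) is

$$g(J)Y_{21}+Y_{21}g(\Omega)^T=-(\Delta Y+Y\Delta^T)_{21}.$$

Diagonalizing $g(\Omega)^T$ unitarily gives $\|Y_{21}\|_F\le8M\cdot3\|\Delta\|_F\le48uM^2$.

Next, let $\widehat\Omega=g(\Omega)+\Delta_{11}$. We multiply the $(1,1)$ block of (3.11) by $Y_{11}^{-1}$ and take the trace:

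$$-\operatorname{tr}\widehat\Omega=d\operatorname{tr}Y_{11}^{-1}+\operatorname{tr}(Y_{11}^{-1}\Delta_{12}Y_{21}).$$

The first term on the right lies in $[2\delta/3,8\delta]$. The second has modulus at most $192u^2M^3\le\delta/2$. Thus

$$0<|\operatorname{tr}\widehat\Omega|<9\delta. \tag{3.12}$$

However, $s\operatorname{tr}\widehat\Omega=\operatorname{tr}(LL^T\widehat A)$ is half the sum of eight entries of $\widehat A(\mathcal I,\mathcal I)$. By (3.8), these are floating-point numbers of modulus at least $sb/2$. They are therefore all integer multiples of the least power of two exceeding $usb/2$. Hence either $\operatorname{tr}\widehat\Omega=0$ or

$$|\operatorname{tr}\widehat\Omega|\ge ub/4=\psi\delta/4\ge9\delta.$$

Both cases contradict (3.12).

If exact steps from a perturbed pair converge to $-I$, with any parameters, then the perturbed matrix is Hurwitz and the steps deliver the solution of the perturbed equation. Together with (3.6), this completes the proof of the lower bound.

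**Theorem 3.2.** *Let $A$ and $L$ be given by (3.4) and (3.5), and put*

$$\psi=\frac{uM}{100\ell^2\delta}\ge\frac{u\kappa\Gamma}{200\ell^2\xi}.$$

*For every scaling whose exact iterates converge to $-I$, there is an index $k$ with the following properties. In both, all other operations are exact and the later scaling parameters are arbitrary.*

*(a) Some perturbation $E$ of $A_k$ with $|E|\le u|A_k|$ either prevents convergence to $-I$ or causes a relative error of at least $\psi$ in the limit.*

*(b) If (3.10) holds, then rounding $A_k$ to nearest either prevents convergence to $-I$ or causes a relative error greater than $1/2$ in the spectral norm.*

Adaptive and randomized scalings are included, because the perturbed run agrees with the exact run up to step $k$.

For $\xi=2$, part (a) matches Theorem 3.1 up to a polynomial in $n$ and $N$. If also $\delta=1/(4M^2)$, then $\psi$ is of order $u\kappa^{3/2}/\log^2\kappa$. The instability also occurs in a fixed dimension. For $\ell=3$, $\delta=1/(4\xi^4)$, and $\xi\to\infty$, we obtain $5\times5$ matrices with $\psi$ of order $u\kappa^{6/5}$.

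To apply part (b), take $\xi=2$, $\delta=1/(4M^2)$, and the least $\ell$ with $uM^3\ge900\ell^2$. Then $\psi\ge36$ and $uM^3\le7200\ell^2$. Hence $u^2M^3/\delta=O(\ell^4/M)$, so (3.4) and (3.10) hold for small $u$. The entries of $A$ are multiples of the power of two $\delta/4$ and have modulus at most $3$. They are exactly representable because $u/\delta\to0$. Since $\kappa\le16M^2$, we obtain the following consequence.

**Corollary 3.3.** *For every sufficiently small unit roundoff $u$, there are floating-point data $A$ and $L$, with $A$ Hurwitz, $n=O(\log(1/u))$, $m=2$, and*

$$\kappa=O\bigl(u^{-2/3}\log^{4/3}(1/u)\bigr),$$

*for which the conclusion of Theorem 3.2(b) holds for every convergent scaling.*

## 4 Mixed-precision IR

### 4.1 An inverse-free solver

The loss in Theorem 3.2 comes from storing $A_k$ explicitly. The inverse-free iteration of Malyshev [18] and Bai, Demmel, and Gu [2] stores a pencil instead; see [5] for its use with the sign function. The iteration and its invariance properties come from that literature. We add a forward error bound for the factored Lyapunov solution.

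Normalize $\|A\|=1$. Starting from $S_0=I-A$, $T_0=I+A$, and $Z_0=L$, use a QR factorization of $[T_k^T,\,-S_k^T]^T$ to find $[U_k,\,V_k]\in\mathbb R^{n\times2n}$ with orthonormal rows and $U_kT_k=V_kS_k$. Then set

$$S_{k+1}=U_kS_k,\qquad T_{k+1}=V_kT_k,\qquad Z_{k+1}=[U_kZ_k,\ V_kZ_k]. \tag{4.1}$$

The output factor is $\sqrt2\,S_N^{-1}Z_N$. In exact arithmetic, $S_k^{-1}T_k$ is the Cayley transform of the unscaled Newton iterate $A_k$ for $k\ge1$.

**Assumptions and notation.** Put $W_k=Z_kZ_k^T$ and $\Phi_k(Y)=U_kYU_k^T+V_kYV_k^T$. Then $\Phi_k(I)=I$ and $\|\Phi_k(Y)\|\le\|Y\|$. The error model is as follows.

**(A3)** The rows of $[U_k,\,V_k]$ are orthonormal and $U_kT_k=V_kS_k$. The formulas for $S_0$, $T_0$, $S_{k+1}$, and $T_{k+1}$ hold up to errors of norm at most $\varepsilon$, and

$$\|W_{k+1}-\Phi_k(W_k)\|\le\varepsilon\|W_k\|,\qquad \|\widehat X-2S_N^{-1}W_NS_N^{-T}\|\le\varepsilon\|S_N^{-1}\|^2\|W_N\|.$$

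This holds, with $\varepsilon$ equal to $u$ times a polynomial in the dimensions, for Householder QR, rank truncation with tolerance $\sqrt u$, and a mixed stable final inversion. As before, backward errors are absorbed in $S_k$ and $T_k$, and $[U_k,\,V_k]$ is taken from the exact orthogonal factor.

Let $G=H_{A^T}$ and $\kappa'=2\|G\|$. Since $\operatorname{tr}G=\operatorname{tr}H_A$, we have $\kappa'\le n\kappa$. By (1.3), $\kappa_2(G)\le\kappa'$. Assume that

$$N\ge2\lceil\log_2\kappa'\rceil+2+\lceil\log_2\log_2(1/\varepsilon)\rceil,\qquad \eta':=(N+1)\varepsilon\kappa'\le10^{-3}. \tag{4.2}$$

**Invariance.** Put $\mathcal S_k(Y)=S_kYS_k^T-T_kYT_k^T$ and $\Psi_k=\Phi_{k-1}\cdots\Phi_0$. Without errors, $\mathcal S_0=-2\mathcal L_A$ and $\mathcal S_{k+1}=\Phi_k\mathcal S_k$. Since $\|S_k\|,\|T_k\|\le2.01$, the errors change each of these relations by at most $9\varepsilon$ in operator norm. Hence

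$$\|\mathcal S_k(Y)+2\Psi_k(\mathcal L_A(Y))\|\le9(k+1)\varepsilon\|Y\|. \tag{4.3}$$

For $Y=G$ this gives $\|\mathcal S_k(G)-2I\|\le0.0045$. In particular, $S_kGS_k^T\succeq I$, and so $\|S_k^{-1}\|^2\le\kappa'/2$.

**Convergence.** Let $\gamma_k<1$ be the least number such that $\|T_k^Tx\|_G\le\gamma_k\|S_k^Tx\|_G$ for all $x$. Using this inequality twice, together with $U_kT_k=V_kS_k$, gives

$$\|(V_kT_k)^Tx\|_G\le\gamma_k^2\|(U_kS_k)^Tx\|_G.$$

Since $\|x\|\le\|S_{k+1}^Tx\|_G$, it follows that

$$\gamma_{k+1}\le\gamma_k^2+\varepsilon\sqrt{2\kappa'}. \tag{4.4}$$

The early steps require a relative estimate. We have

$$1-\gamma_k^2=\min_{x\ne0}\frac{x^T\mathcal S_k(G)x}{\|S_k^Tx\|_G^2}.$$

Both $\Phi_k(\mathcal S_k(G))$ and $\mathcal S_{k+1}(G)$ are within $0.0045$ of $2I$, and $\|S_{k+1}^Tx\|_G\le1.001\|(U_kS_k)^Tx\|_G$. Thus

$$1-\gamma_{k+1}^2\ge0.99(1-\gamma_k^4)\ge\sqrt2\,\min(1-\gamma_k^2,\tfrac12).$$

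Initially $1-\gamma_0^2\ge1/(2\kappa')$. After $2\lceil\log_2\kappa'\rceil$ steps we therefore have $\gamma_k^2\le1/2$, and after two more, $\gamma_k\le1/3$. By (4.4) and (4.2),

$$2\gamma_{k+1}\le\max\bigl((2\gamma_k)^2,\sqrt\varepsilon\bigr).$$

Hence $\gamma_N^2\le\varepsilon/4$, and $C=S_N^{-1}T_N$ satisfies $\|C\|^2\le\kappa_2(G)\gamma_N^2\le\eta'/4$.

**The final error.** Let $W=W^+-W^-$ with $W^\pm=L^\pm L^{\pm T}$, and iterate both factors with the same pencils. Put $w=\|W^+\|+\|W^-\|$ and $W_N=W_N^+-W_N^-$. By (A3), $\|W_N-\Psi_N(W)\|\le1.01N\varepsilon w$. Moreover,

$$X-\widehat X=CXC^T+S_N^{-1}\bigl(\mathcal S_N(X)-2W_N\bigr)S_N^{-T}+\bigl(2S_N^{-1}W_NS_N^{-T}-\widehat X\bigr).$$

By (4.3) with $Y=X$, the middle term has norm at most $4.5\eta'\|X\|+1.01N\varepsilon\kappa'w$. The last term has norm at most $\varepsilon\kappa'w$. This proves the next theorem.

**Theorem 4.1.** *Let $A$ be Hurwitz with $\|A\|=1$. Under (A3) and (4.2), the iteration (4.1) satisfies*

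$$\|\widehat X-X\|\le5\eta'\|X\|+2\eta'\bigl(\|W^+\|+\|W^-\|\bigr).$$

*In particular, for $W=LL^T$, we have $\|\widehat X-X\|\le9(N+1)\varepsilon\kappa'\|X\|$.*

### 4.2 Convergence of the refinement

We consider the Cholesky-type IR of [6, 7], started at $X^{(0)}=0$. Step $i$ approximates the residual $R_i=\mathcal L_A(X^{(i)})+LL^T$ by $\widehat R_i=W_i^+-W_i^-$, where $W_i^\pm\succeq0$ are held in factored form. The solver computes a correction $\widehat Y_i$ for the constant term $\widehat R_i$. The update is

$$X^{(i+1)}=\Pi(X^{(i)}+\widehat Y_i)+\Delta_i,$$

where $\Pi$ replaces negative eigenvalues by zero. The coefficient iterates are computed once and reused. We treat two solvers.

- **Newton solver.** We use (3.1) under the hypotheses of Theorem 3.1, with $\varepsilon_z\le\varepsilon^2$. Thus the coefficient iteration runs in low precision and the thin factors are updated in doubled precision. Let $\|\cdot\|_\bullet$ be the trace norm and $\kappa_\bullet=\kappa$.
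- **Inverse-free solver.** We use (4.1) under the hypotheses of Theorem 4.1, entirely in low precision. Let $\|\cdot\|_\bullet$ be the spectral norm and $\kappa_\bullet=\kappa'$.

In both cases the induced norm of $\mathcal L_A^{-1}$ is $\kappa_\bullet/(2\|A\|)$, by (2.1) and duality. For the outer steps we assume

$$\|\widehat R_i-R_i\|_\bullet\le\varepsilon\|R_i\|_\bullet+\varepsilon_r\|A\|\|X\|_\bullet,\qquad \|W_i^\pm\|_\bullet\le2\|\widehat R_i\|_\bullet,\qquad \|\Delta_i\|_\bullet\le\varepsilon_c\|X\|_\bullet. \tag{4.5}$$

Here $\varepsilon_r$ and $\varepsilon_c$ describe the accuracy of the residual evaluation and the update. The spectral splitting of $\widehat R_i$ satisfies the middle condition.

Let $e_i=\|X^{(i)}-X\|_\bullet/\|X\|_\bullet$ and $Y_i=-\mathcal L_A^{-1}(\widehat R_i)$. Then

$$\|X^{(i)}+Y_i-X\|_\bullet\le\kappa_\bullet(\varepsilon e_i+\varepsilon_r/2)\|X\|_\bullet.$$

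For the Newton solver, the sum of traces in (2.8) is at most $4\kappa\|Y_i\|_*$, and $\kappa\eta_z\le\bar\eta^2$. The relative error of the correction is therefore at most $27\bar\eta$. For the inverse-free solver, Theorem 4.1 bounds it by $21\eta'$. Both numbers are below $0.03$, so

$$\|X^{(i)}+\widehat Y_i-X\|_\bullet\le(0.032\,e_i+0.52\,\kappa_\bullet\varepsilon_r)\|X\|_\bullet.$$

In both norms, $\Pi$ gives a nearest positive semidefinite matrix. It therefore at most doubles the distance to $X\succeq0$, and we arrive at the convergence result.

**Theorem 4.2.** *Let $A$ be Hurwitz and let (4.5) hold. With either of the two solvers specified above,*

$$e_{i+1}\le e_i/10+2\kappa_\bullet\varepsilon_r+\varepsilon_c\qquad\text{for all }i\ge0.$$

*For the Newton solver this holds with probability at least $1-p$.*

For this scheme, the exponent in the Newton range cannot be improved. Take the data of Corollary 3.3 and any convergent scaling. Apply the perturbation (3.9) with $\psi$ reduced to $2/3$, perform all other operations exactly, and iterate the solver to convergence. It then returns three times the correct solution for every constant term proportional to $LL^T$. The refinement iterates are $0,3X,0,3X,\dots$, although $u\kappa\to0$ for these data.

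Table 4.1 lists the resulting scales. They indicate exponents only, since the constants in our theorems are too large to certify a computation in half precision.

**Table 4.1.** Conditioning scales for IR with solver precision $u$, with constants and polynomial factors omitted.

| Format | Newton, general $A$: $u^{-2/3}$ | Newton with $\Gamma=1$, or inverse-free: $u^{-1}$ |
|---|---|---|
| bf16 | $4.0\times10^{1}$ | $2.6\times10^{2}$ |
| fp16 | $1.6\times10^{2}$ | $2.0\times10^{3}$ |
| fp32 | $6.6\times10^{4}$ | $1.7\times10^{7}$ |
| fp64 | $4.3\times10^{10}$ | $9.0\times10^{15}$ |

The synthetic test matrices of [7] are symmetric. They have $\Gamma=1$ and so cannot reveal the additional factor.

## 5 Conclusions

Under mixed stable inversion, the best worst-case error that a scaling of the sign function Lyapunov solver can guarantee is of order $u\kappa\Gamma$, up to polynomial factors in the dimension and the number of steps. A randomized scaling attains this bound with high probability. In terms of $\kappa$ alone, the sharp exponent is $3/2$. The inverse-free form has exponent $1$ and supports mixed-precision IR up to condition numbers of order $1/u$.

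The lower bounds concern a single perturbed or rounded iterate, and we make no claim about the typical error of a particular implementation. We have not determined whether a deterministic rule, such as Frobenius-norm scaling, attains the exponent $3/2$. The sharp exponents for inversion by Gaussian elimination and for the $LDL^T$-type iteration of [7] also remain open.
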